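\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\acw}{\hat\tau_{\mathrm{ACW}}}
\newcommand{\ser}{\hat\tau_{\mathrm{SER}}}
\newcommand{\sk}{\hat\tau_{\mathrm{SK}}}

\title{\bf Doubly Robust AUC Generalization from Requested Summary Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the ROC curve (AUC) of a biomarker changes with case mix, so a validation study must be adjusted to its target population. Liu, Mao and Wang (2025) gave a calibration weighting estimator that uses only target covariate means and proved it consistent under a log-linear sampling model. Their doubly robust estimator needs patient-level target data. We show that, under covariate shift with bounded weights, these data can be replaced by the target means of a few functions that the analyst chooses after fitting the working models. With regular parametric working models, one of which is correct, the new estimators have the same normal limit as the patient-level estimator. Let $n$ be the validation sample size. For a normal outcome model with bounded standardized means, $(1/2+\gamma)\log n/\log\log n$ summaries suffice for every $\gamma>0$. When the summaries are population means, no procedure can lower the constant $1/2$. For a general continuous outcome model, any number of larger order than $n^{1/3}$ suffices, and consistent nonparametric learners that meet the product-rate condition give an efficient estimator. Given $k$ population means and pilot fits with $L^2$ errors $\delta$ (weights) and $\eps\ge n^{-1/2}$ (outcome model), the minimax error, in the worst case over pilots, has exact order $n^{-1/2}+\delta\eps+\delta^2k^{-3/2}$.
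\end{abstract}

\section{Introduction}\label{sec:intro}

A biomarker is usually validated in one group of patients and used in another. Its accuracy is commonly reported as the area under the ROC curve (AUC), the chance that a case has a higher marker value than an independent control. This chance depends on the covariate distribution, so an AUC from a validation cohort has to be generalized to the population of interest. Information on that population often sits in a registry or a hospital network that releases averages but withholds individual records.

\citet{LMW} developed estimators for both levels of access. Their Theorem~1 shows that calibration weighting (CW), which needs only target covariate means, is consistent when the sampling score is log-linear in the calibrated functions. Their Theorem~2 states that augmented calibration weighting (ACW) is asymptotically normal when either the weights or the outcome model is correct. ACW averages a fitted probability over all \emph{pairs} of target patients, and therefore needs patient-level data.

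The closest related methods share this requirement. \citet{Li2023} gave a doubly robust estimator of the AUC of a transported prediction model. \citet{Mao2026} derived the efficiency bound for transported pairwise treatment effects and attained it with cross-fitted learners under a product-rate condition. Both average over target pairs. For a transported \emph{mean}, summary data are much better understood. Entropy balancing \citep{Hain} is doubly robust when the outcome regression is linear \citep{ZP}, and \citet{Sheng} allow more flexible weights and noisy summaries. The AUC is harder because it is a ratio of quadratic functionals of the target distribution. These results leave open whether target means can deliver the guarantees of ACW, and how many means that would take.

We answer both questions for covariate shift with bounded weights, when the analyst may choose the functions whose means are reported. Our first contribution is a pair of summary-level estimators that are asymptotically equivalent to ACW (Theorem~\ref{thm:main}). With regular parametric working models, they are asymptotically normal if either model is correct. The \emph{series} estimator covers the normal outcome model of \citet{LMW} with bounded standardized means, and uses $(1/2+\gamma)\log n/\log\log n$ summaries. The \emph{sketched} estimator covers general continuous outcome models and uses any number of summaries of larger order than $n^{1/3}$. It is also efficient under the conditions on nuisance errors that \citet{Mao2026} imposes with patient-level data. These counts are in addition to the summaries used to fit the weights.

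Our second contribution is to show that both counts are sharp for population means, among all procedures, including adaptive and randomized ones. In one fixed normal linear model, every procedure with $(1/2-\gamma)\log n/\log\log n$ means fails to be root-$n$ consistent at some fixed target (Theorem~\ref{thm:normal}). Over general outcome models we determine the minimax error up to constants, jointly in the sample size, the two nuisance errors and the number of means (Theorem~\ref{thm:minimax}).

Several ingredients come from computer science. \citet{CM} compute an AUC from aggregated quantile histograms. Random-sign estimates of inner products go back to \citet{AMS} and \citet{AGMS}. Computing a leading part exactly and randomizing the remainder is a standard device; see, for example, \citet{Hutch}. Most relevant, \citet{Gopalan} show that two parties holding two distributions can compute the probability that one draw exceeds the other to accuracy $t$ with about $t^{-2/3}$ bits, and that this exponent is optimal. The exponent in our $k^{-3/2}$ thus has a precedent in their work. Their protocol transmits individual draws, and their lower bound counts bits, so neither applies to exact means. What is new in our general result is that means alone attain this exponent, that the error shrinks with the squared error of the weights, and that a matching lower bound holds for real-valued means with no logarithmic loss.

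Section~\ref{sec:setup} gives the notation and assumptions. Section~\ref{sec:methods} constructs the estimators and states their large-sample properties. Section~\ref{sec:opt} states the lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Basic Setup}\label{sec:setup}

\subsection{Problem Settings and Notations}

The validation cohort consists of $n\ge2$ independent copies of $O=(X,D,Y)$ with law $P$. Here $X$ holds the covariates, $D\in\{0,1\}$ is the response and $Y\in\RR$ is the biomarker. Let $Z$ be the part of $O$ that is recorded in the target population. We allow $Z=(X,D)$, as ACW requires in \citet{LMW}, and also $Z=X$. The target law of $Z$ is $Q$. The real-world data (RWD) are $m$ independent draws from $Q$, independent of the validation cohort.

Write $Pf=\int f\,dP$, and let $P_n$ and $Q_m$ be the empirical measures. A \emph{summary mean} is the number $Q_mf$ for a real function $f$ supplied by the analyst. We allow $m=\infty$, in which case $Q_mf$ is the population mean $Qf$. The norm $\|\cdot\|$ is that of $L^2(P)$, or of $L^2(P\otimes P)$ for functions of a pair, and $|\cdot|$ is the Euclidean norm.

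For finite signed measures $\alpha,\beta$ on $\RR$, and for a pair $\mu=(\mu_1,\mu_0)$ of finite nonnegative measures, put
\[
\langle\alpha,\beta\rangle=\iint\II(y>y')\,\alpha(dy)\beta(dy'),\qquad
T(\mu)=\frac{\langle\mu_1,\mu_0\rangle}{\mu_1(\RR)\mu_0(\RR)} .
\]
Thus $T(\mu)$ is the AUC for case measure $\mu_1$ and control measure $\mu_0$. This ratio and its approximations below are set to $1/2$ when the denominator vanishes.

An \emph{outcome law} $\Gamma=(\Gamma_1,\Gamma_0)$ is a conditional law of $(D,Y)$ given $Z$, where $\Gamma_d(I\mid z)$ is the probability of $\{D=d,\,Y\in I\}$. For an outcome law $\Gamma$ and a weight function $v\ge0$, define
\[
p_\Gamma(z)=\Gamma_1(\RR\mid z),\qquad
\kappa_\Gamma(z,z')=\langle\Gamma_1(\cdot\mid z),\Gamma_0(\cdot\mid z')\rangle,\qquad
\mu^{v,\Gamma}_d=P\{v(Z)\Gamma_d(\cdot\mid Z)\}.
\]
When $Z=(X,D)$, the function $p_\Gamma$ is just $D$. The true outcome law under $P$ is $G$.

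\subsection{Estimand and Assumptions}

The estimand is $\tau_0=\Pr(Y>Y'\mid D=1,D'=0)$ for two independent members of the target population. Let $\hat w$ be a fitted weight function and $\hat G$ a fitted outcome law.

\begin{assumption}[Covariate Shift]\label{as1}
The outcome law in the target population is $G$, and $Q$ has a density $w$ with respect to the law of $Z$ under $P$.
\end{assumption}

\begin{assumption}[Positivity and Boundedness]\label{as2}
For a constant $\Lambda\ge2$: (i) $0\le w,\hat w\le\Lambda$ and $m\ge n/\Lambda$; (ii) $\mu_d^{v,\Gamma}(\RR)\ge1/\Lambda$ for $d\in\{0,1\}$, $v\in\{w,\hat w\}$ and $\Gamma\in\{G,\hat G\}$; (iii) the measures $\hat G_d(\cdot\mid z)$ have no atoms.
\end{assumption}

Assumption~\ref{as1} follows from Assumptions~1--3 of \citet{LMW}, and it identifies $\tau_0=T(\mu^{w,G})$. Bounded weights are also used in their proofs. We measure the errors of the two fits by
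\begin{equation}\label{eq:errors}
\delta=\|\hat w-w\|,\qquad
\eps=\|\kappa_{\hat G}-\kappa_G\|+\|p_{\hat G}-p_G\|.
\end{equation}
The next assumption is needed only for parametric working models.

\begin{assumption}[Regular Working Models]\label{as3}
The fits are $(w_{\hat\theta},G_{\hat\theta})$ for a finite-dimensional parameter $\theta$. On a neighborhood of some $\theta^*$, the pair $(w_\theta,G_\theta)$ satisfies Assumption~\ref{as2}, and $w_\theta(z)$, $p_{G_\theta}(z)$ and $\kappa_{G_\theta}(z,z')$ are continuously differentiable in $\theta$. Their gradients are bounded by $e(z)$, $e(z)$ and $e(z)+e(z')$, where $Pe^2<\infty$. For fixed, mean-zero, square-integrable functions $\zeta_P$ and $\zeta_Q$,
\[
\hat\theta-\theta^*=P_n\zeta_P+Q_m\zeta_Q+o_P(n^{-1/2}),
\]
and the corresponding expansion holds for fits to half-samples.
\end{assumption}

The leading example combines a least-squares outcome fit with the calibration weights $w_\theta(x)=\exp\{\lambda_0+\lambda^\top g(x)\}$, where $(\lambda_0,\lambda)$ solves $P_nw_\theta=1$ and $P_n(w_\theta g)=Q_mg$ for a bounded vector function $g$. The expansion is then the usual one for estimating equations. Throughout, $c$ and $C$ denote positive constants that depend at most on $\Lambda$ and may change from line to line.

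\section{Methods}\label{sec:methods}

\subsection{Augmented CW with Patient-Level Data}

Define three pairs of measures by
\begin{gather*}
A_d(I)=P_n\{\hat w(Z)\II(D=d,Y\in I)\},\\
W_d(I)=P_n\{\hat w(Z)\hat G_d(I\mid Z)\},\qquad
R_d(I)=Q_m\{\hat G_d(I\mid Z)\},
\end{gather*}
and set
\begin{equation}\label{eq:acw}
\acw=T(A)-T(W)+T(R).
\end{equation}
For $Z=(X,D)$ and calibration weights, the three terms are the CW, OM and OM+RWD estimators of \citet{LMW}, and \eqref{eq:acw} is their ACW estimator. Once $\hat w$ is fitted, the first two terms use only the validation cohort. Our task is to recover $T(R)$ from summary means.

\subsection{Series ACW for the Normal Outcome Model}

Write $\hat p=p_{\hat G}$, and suppose that under $\hat G$ the biomarker given $(X,D=d)$ is $N(\hat M_d(X),\hat\sigma_d^2)$. With the standardized means $u_d=\hat M_d/(\hat\sigma_0^2+\hat\sigma_1^2)^{1/2}$,
\[
\kappa_{\hat G}(z,z')=\hat p(z)\{1-\hat p(z')\}\,\Phi\{u_1(z)-u_0(z')\},
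\]
where $\Phi$ is the standard normal distribution function. The two members of the pair are separated by the identity
\begin{equation}\label{eq:series}
\Phi(u_1-u_0)=\Phi(u_1)-\sum_{j\ge0}\frac{\Phi'(u_1)u_1^j}{j!}\int_0^{u_0}t^je^{-t^2/2}\,dt .
\end{equation}
For an integer $K\ge1$, first request the $K+2$ means
\[
a=Q_m\hat p,\qquad a_*=Q_m\{\hat p\,\Phi(u_1)\},\qquad a_j=Q_m\{\hat p\,\Phi'(u_1)u_1^j\}\quad(0\le j<K).
\]
Then request the single mean
\[
a_\dagger=Q_m\Big\{(1-\hat p)\sum_{j<K}\frac{a_j}{j!}\int_0^{u_0}t^je^{-t^2/2}\,dt\Big\}.
\]
The series estimator is
\[
\ser=T(A)-T(W)+\frac{a_*(1-a)-a_\dagger}{a(1-a)} .
\]
It uses $K+3$ means and no sample splitting.

\begin{proposition}\label{prop:series}
If $|u_0|,|u_1|\le B$, then $|\ser-\acw|\le e^{B^2}B^{2K+1}/K!$ for every data set.
\end{proposition}

\subsection{Sketched ACW for General Outcome Models}

A general outcome law has no such series. We use instead the imbalance $\Delta_d=R_d-W_d$ that remains after weighting. By bilinearity,
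\begin{equation}\label{eq:split}
\langle R_1,R_0\rangle=Q_mf_0-\langle W_1,W_0\rangle+\langle\Delta_1,\Delta_0\rangle,
\end{equation}
where $f_0(z)=\langle\hat G_1(\cdot\mid z),W_0\rangle+\langle W_1,\hat G_0(\cdot\mid z)\rangle$. Only the last term is quadratic in $Q_m$.

Let $H_n=P_n\{\hat G_0(\cdot\mid Z)+\hat G_1(\cdot\mid Z)\}$ and $L=\lceil\log_2n\rceil$. Cutting $\RR$ at quantiles of $H_n$ gives nested partitions $\mathcal I_0,\dots,\mathcal I_L$, where $\mathcal I_j$ has $2^j$ intervals of $H_n$-mass $2^{-j}$. For $j<L$, each $I\in\mathcal I_j$ has a lower half $I^-$ and an upper half $I^+$ in $\mathcal I_{j+1}$. Choose $K=2^J\le n$, and form the vectors
\[
\boldsymbol x=\big(\Delta_1(I^+)\big)_{I\in\mathcal F},\qquad
\boldsymbol y=\big(\Delta_0(I^-)\big)_{I\in\mathcal F},\qquad
\mathcal F=\bigcup_{J\le j<L}\mathcal I_j .
\]
Sorting the pairs $y>y'$ by the first partition that separates them gives
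\begin{equation}\label{eq:tree}
\langle\Delta_1,\Delta_0\rangle
=\sum_{I,I'\in\mathcal I_J:\ I>I'}\Delta_1(I)\Delta_0(I')+\boldsymbol x^\top\boldsymbol y+\mathrm{Rem}.
\end{equation}
Here $I>I'$ means that $I$ lies above $I'$, and $\mathrm{Rem}$ collects the pairs inside a common interval of $\mathcal I_L$. We compute the first term exactly, estimate the second with random signs, and drop the third.

Draw vectors $\boldsymbol s_1,\dots,\boldsymbol s_K$ of independent fair signs indexed by $\mathcal F$. In one request, obtain the means of the $4K+1$ functions
\begin{gather*}
f_0(z),\qquad \hat G_d(I\mid z)\quad(I\in\mathcal I_J,\ d=0,1),\\
\sum_{I\in\mathcal F}s_{r,I}\,\hat G_1(I^+\mid z),\qquad
\sum_{I\in\mathcal F}s_{r,I}\,\hat G_0(I^-\mid z)\quad(1\le r\le K).
\end{gather*}
The second group gives $R_d(\RR)$. Subtracting weighted validation means gives $\Delta_d(I)$ for $I\in\mathcal I_J$, as well as $\boldsymbol s_r^\top\boldsymbol x$ and $\boldsymbol s_r^\top\boldsymbol y$. Let $\widehat T$ be the projection onto $[0,1]$ of
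\[
\frac{Q_mf_0-\langle W_1,W_0\rangle+\sum_{I>I'}\Delta_1(I)\Delta_0(I')+K^{-1}\sum_{r=1}^K(\boldsymbol s_r^\top\boldsymbol x)(\boldsymbol s_r^\top\boldsymbol y)}{R_1(\RR)R_0(\RR)} .
\]

\begin{proposition}\label{prop:sketch}
Let $(\hat w,\hat G)$ be nonrandom and let Assumptions~\ref{as1} and~\ref{as2} hold. Whether the construction is applied to the full samples or to half of each,
\[
\EE|\widehat T-T(R)|\le C\Big\{\delta^2K^{-3/2}+\frac{(\log n)^2}{n}\Big\}.
\]
\end{proposition}

The bound involves neither the dimension of $X$ nor any smoothness of $\hat G$. To use it with estimated nuisances, we cross-fit \citep{DML}. Take $n$ and $m$ even and halve both samples. Fit $(\hat w,\hat G)$ on the first halves and compute $T(A)-T(W)+\widehat T$ on the second halves. Exchange the roles of the halves and average the two results. This is the sketched estimator $\sk$. It uses $8K+2$ means besides those that fit the weights.

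\subsection{Double Robustness and Asymptotic Normality}

For a pair $\mu$, define
\[
\phi_\mu(d,y)=\frac{d\{\mu_0((-\infty,y))-T(\mu)\mu_0(\RR)\}+(1-d)\{\mu_1((y,\infty))-T(\mu)\mu_1(\RR)\}}{\mu_1(\RR)\mu_0(\RR)} .
\]
Write $\phi^{v,\Gamma}$ for $\phi_\mu$ at $\mu=\mu^{v,\Gamma}$, and let $\Gamma\phi(z)=\sum_d\int\phi(d,y)\Gamma_d(dy\mid z)$. The first-order terms and the bias of ACW at fixed nuisances $(v,\Gamma)$ are
\begin{gather*}
\chi_P^{v,\Gamma}(O)=v(Z)\{\phi^{v,G}(D,Y)-\Gamma\phi^{v,\Gamma}(Z)\},\qquad
\chi_Q^{\Gamma}(Z)=\Gamma\phi^{w,\Gamma}(Z),\\
b(v,\Gamma)=T(\mu^{v,G})-T(\mu^{v,\Gamma})+T(\mu^{w,\Gamma})-\tau_0 .
\end{gather*}
Under Assumption~\ref{as3}, put $(w^*,G^*)=(w_{\theta^*},G_{\theta^*})$, and let $\dot b$ be the gradient of $b(w_\theta,G_\theta)$ at $\theta^*$.

\begin{theorem}[Asymptotic normality from summary means]\label{thm:main}
Let Assumption~\ref{as1} hold, and let $n\to\infty$ with $n/m\to\rho\in[0,\infty)$. Consider the conclusion
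\begin{equation}\label{eq:clt}
\hat\tau-\tau_0=P_n\psi_P+Q_m\psi_Q+o_P(n^{-1/2}),\qquad
\sqrt n(\hat\tau-\tau_0)\xrightarrow{d}N(0,\,P\psi_P^2+\rho\,Q\psi_Q^2).
\end{equation}
\begin{enumerate}[(i)]
\item Suppose that Assumption~\ref{as3} holds, and that either $w^*=w$ or $(p_{G^*},\kappa_{G^*})=(p_G,\kappa_G)$ almost everywhere. Then \eqref{eq:clt} holds with
\[
\psi_P=\chi_P^{w^*,G^*}+\dot b^\top\zeta_P,\qquad \psi_Q=\chi_Q^{G^*}+\dot b^\top\zeta_Q
\]
for $\acw$, and also for each of the following.
\begin{enumerate}[(a)]
\item $\ser$, if the working outcome model is normal with standardized means uniformly bounded for $\theta$ near $\theta^*$, and $K\ge(1/2+\gamma)\log n/\log\log n$ for some $\gamma>0$.
\item $\sk$, if $K/n^{1/3}\to\infty$. When $w^*=w$, any $K$ suffices.
\end{enumerate}
If both working models are correct, then $\dot b=0$.
\item For arbitrary learners, suppose that in each fold Assumption~\ref{as2} holds with probability tending to one, and that
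\[
\delta+\eps=o_P(1),\qquad \delta\eps+\delta^2K^{-3/2}=o_P(n^{-1/2}).
\]
Then $\sk$ satisfies \eqref{eq:clt} with $(\psi_P,\psi_Q)=(\chi_P^{w,G},\chi_Q^G)$. This pair is the efficient influence function for patient-level data, in the model that imposes only Assumption~\ref{as1} and boundedness of $w$.
\end{enumerate}
\end{theorem}

Part (i) gives the double robustness and normality asserted in Theorem~2 of \citet{LMW} without patient-level target data. Assumption~\ref{as3} takes the place of their regularity conditions, and two other details differ. Their statement asks only for a correct conditional mean of $Y$, which does not determine the pairwise probability; we ask for a correct $\kappa$, as their consistency proof does. Their variance treats $T(A)-T(W)$ and $T(R)$ as independent, although both contain the fitted outcome model; the variance in \eqref{eq:clt} retains the covariance.

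In part (ii), the condition involving $K$ is automatic when $K\ge n^{1/3}$, and it holds with $K=1$ when $\delta=o_P(n^{-1/4})$. The remaining error conditions are those of \citet[Theorem~3]{Mao2026}. The patient-level expansion behind Theorem~\ref{thm:main} parallels his results and those of \citet{Li2023}. We prove it for the ratio form \eqref{eq:acw} to keep the paper self-contained.

\subsection{Practical Guidance for the Proposed Estimators}

Table~\ref{tab:req} lists the data requirements. The series estimator is the economical choice when a normal outcome model is used. The sketched estimator allows any fitted continuous conditional distribution.

\begin{table}[htbp]
\centering\small
\caption{Target information needed after the weights have been fitted}\label{tab:req}
\begin{tabular}{llll}
\toprule
\textbf{Estimator}&\textbf{Outcome model}&\textbf{Target information}&\textbf{Sufficient $K$}\\
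\midrule
ACW&Any&Patient-level records&N/A\\
Series ACW&Normal, bounded $u_d$&$K+3$ means, two requests&$(\frac12+\gamma)\frac{\log n}{\log\log n}$\\
Sketched ACW&Continuous&$8K+2$ means, one request&$K/n^{1/3}\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

Confidence intervals also need only means. Divide both samples into a fixed number $r\ge2$ of equal batches and run the whole procedure independently in each. The $r$ estimates are independent and, by Theorem~\ref{thm:main}, have a common normal limit. If its variance is positive, the Student interval with $r-1$ degrees of freedom has asymptotically nominal coverage, as in \citet{IM}. The analyst need not know which working model is correct. The number of means is multiplied by $r$.

\section{Optimality}\label{sec:opt}

\subsection{Setup}

A \emph{$k$-summary procedure} sees the validation cohort, may randomize, and chooses bounded functions $f_1,\dots,f_k$ of $Z$ one at a time. Each choice may depend on all earlier answers. The procedure receives the exact population means $Qf_t$ and outputs an estimate $\hat\tau$. All rules are measurable. The results below hold for either choice of $Z$, with covariate space $[0,1]^2$.

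Let $P_\sigma$ be the normal linear model in which $X=(X_1,X_2)$ is uniform, $D$ is Bernoulli$(1/2)$ and independent of $X$, and
\[
Y\mid X,D\sim N\big(DX_1+(1-D)X_2,\ \sigma^2\big).
\]
For $0<\delta\le1$, let $\mathcal Q_\delta$ consist of the targets for which $w$ depends only on $X$ and $\sup|w-1|\le\delta$. In statements about $P_\sigma$, the procedure may know $P_\sigma$ completely.

\subsection{Optimality Results}

\begin{theorem}[Sharp threshold for the normal model]\label{thm:normal}
Let $P=P_\sigma$ with $\sigma^2=1/2$, and fix $0<\delta\le1$.
\begin{enumerate}[(i)]
\item For a universal constant $C$, every $k\ge1$ and every $k$-summary procedure,
\[
\sup_{Q\in\mathcal Q_\delta}\Pr\big\{|\hat\tau-\tau_0|>\delta^2\exp(-k\log k-Ck)\big\}\ge\tfrac12 .
\]
\item Let $0<\gamma<1/2$ and $k_n\le(1/2-\gamma)\log n/\log\log n$. For every sequence of $k_n$-summary procedures there is a single $Q\in\mathcal Q_\delta$ such that
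\[
\limsup_{n\to\infty}\Pr\big\{|\hat\tau_n-\tau_0|>n^{-1/2+\gamma/2}\big\}=1 .
\]
\end{enumerate}
\end{theorem}

For fixed $\delta$, part (i) matches the error $\exp\{-k\log k+O(k)\}$ of Proposition~\ref{prop:series}. Part (ii) shows that the constant $1/2$ in Theorem~\ref{thm:main}(i)(a) cannot be reduced. In particular, no fixed number of population means gives doubly robust root-$n$ inference for the AUC, even in a normal linear model.

For general outcome laws we use the structure-agnostic formulation of \citet{BKW}, in which the analyst knows only the accuracy of two given fits. For nonrandom pilots $(\hat w,\hat G)$, let $\mathcal M(\delta,\eps)$ contain all $(P,Q)$ that satisfy Assumptions~\ref{as1} and~\ref{as2} and whose errors \eqref{eq:errors} are at most $\delta$ and $\eps$. Define
\[
\mathfrak R(n,k,\delta,\eps)=\sup_{\hat w,\hat G}\ \inf_{\hat\tau}\ \sup_{(P,Q)\in\mathcal M(\delta,\eps)}\EE|\hat\tau-\tau_0|,
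\]
where the infimum is over $k$-summary procedures that know the pilots.

\begin{theorem}[Minimax rate]\label{thm:minimax}
For $n\ge2$, $k\ge5$, $0<\delta\le1$ and $n^{-1/2}\le\eps\le1$,
\[
c\big(n^{-1/2}+\delta\eps+\delta^2k^{-3/2}\big)\le\mathfrak R(n,k,\delta,\eps)\le C\big(n^{-1/2}+\delta\eps+\delta^2k^{-3/2}\big).
\]
The upper bound is attained by $T(A)-T(W)+\widehat T$, which makes one request and does not use $\delta$ or $\eps$. Moreover, for every $k\ge1$ and $0<\delta\le1$ there is a $\sigma>0$ such that, under $P_\sigma$, every $k$-summary procedure satisfies
\begin{equation}\label{eq:k32}
\sup_{Q\in\mathcal Q_\delta}\Pr\big\{|\hat\tau-\tau_0|>c\delta^2k^{-3/2}\big\}\ge\tfrac12 .
\end{equation}
\end{theorem}

The first two terms are familiar from treatment effect estimation \citep{JS}. The third is the cost of summary-level access. It is $O(n^{-1/2})$ exactly when $k$ is at least of order $(n\delta^4)^{1/3}$. Misspecified weights have $\delta$ of constant order, so order $n^{1/3}$ means are necessary for uniform root-$n$ accuracy even if the outcome law is known.

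The last result concerns three other forms of access.

\begin{proposition}\label{prop:other}
Let $k\ge1$ and $0<\delta\le1$, and call $\sup_{Q\in\mathcal Q_\delta}\EE|\hat\tau-\tau_0|$ the risk.
\begin{enumerate}[(i)]
\item For any nonrandom $f_1,\dots,f_k$, there is a normal outcome law with bounded means under which every procedure using these functions has risk at least $\delta/3$.
\item Under $P_\sigma$ with $\sigma$ small enough, every procedure with nonrandom $f_1,\dots,f_k$, which may be tailored to $P_\sigma$, has risk at least $c\delta^2/k$.
\item Suppose that the answers are sample means $Q_mf_t$ with $m<\infty$, and that the adaptively chosen $f_t$ take integer values in $[-U,U]$, where $U\ge2$. Under $P_\sigma$ with $\sigma$ small enough, every procedure has risk at least $c\delta^2\{k\log(mU)\}^{-3/2}$.
\end{enumerate}
\end{proposition}

By (i), the requested functions must take the outcome model into account. By (ii), nonrandom functions would need order $n^{1/2}$ means, so randomization is essential to the exponent $1/3$. Part (iii) adapts the Gap-Hamming reduction of \citet{Gopalan}. It needs a precision restriction because one sample mean of unlimited precision can encode a whole histogram. Rounding our sketch functions to multiples of $n^{-3}$ does not affect Proposition~\ref{prop:sketch} (Section~\ref{app:approx}). The count $n^{1/3}$ is therefore optimal within a factor $\log n$ when $m$ and $U$ are polynomial in $n$.

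\section{Conclusion and Discussion}\label{sec:disc}

Under covariate shift with bounded weights, doubly robust inference for a target AUC does not require patient-level target data. About $\frac12\log n/\log\log n$ requested means reproduce ACW in the normal model with bounded standardized means, and slightly more than $n^{1/3}$ do so for general continuous outcome models. Both counts are sharp for population means.

These results concern a particular form of access. The data holder must evaluate functions supplied by the analyst, so a previously published table of moments is generally not enough. A single holder who is willing to compute a pairwise statistic could return $T(R)$ directly. Means matter when only averages may be released, or when records are spread over sites that can pool sums but cannot form pairs across sites.

Several questions remain. The hard law in \eqref{eq:k32} has a residual variance that shrinks with $k$, and outcome models between that case and the fixed normal model may have intermediate thresholds. For finite RWD, our general lower bound loses a logarithm, and we prove no counterpart of Theorem~\ref{thm:normal}. We have not treated unbounded weights or studied finite-sample performance numerically.

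\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{app:approx} proves the two approximation bounds, and Section~\ref{app:clt} proves Theorem~\ref{thm:main}. Sections~\ref{app:normal}--\ref{app:other} prove the results of Section~\ref{sec:opt}.

\section{Technical Details of Mathematical Results}

\subsection{Proof of the Approximation Bounds}\label{app:approx}

\subsubsection{Series Estimator $\ser$}

\begin{proof}[Proof of Proposition~\ref{prop:series}]
We have $\Phi(u_1-u_0)=\Phi(u_1)-\int_0^{u_0}\Phi'(u_1-t)\,dt$ and $\Phi'(u_1-t)=\Phi'(u_1)e^{u_1t}e^{-t^2/2}$. Expanding $e^{u_1t}$ gives \eqref{eq:series}. For $|u_1|,|t|\le B$, the remainder after $K$ terms of the exponential series is at most $e^{B^2}B^{2K}/K!$. Truncating \eqref{eq:series} therefore costs at most $e^{B^2}B^{2K+1}/K!$. If $a(1-a)=0$, the two estimators coincide. Otherwise, $T(R)$ is the average of $\Phi\{u_1(z)-u_0(z')\}$ under the probability measure proportional to $\hat p(z)\{1-\hat p(z')\}Q_m(dz)Q_m(dz')$. The last term of $\ser$ is the average of the truncated series under the same measure.
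\end{proof}

\subsubsection{Sketched Estimator $\sk$}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Since $|\widehat T-T(R)|\le1$, we may take $n$ large. Put $\ell=\log n$ and $H=P\{\hat G_0(\cdot\mid Z)+\hat G_1(\cdot\mid Z)\}$, which is an atomless probability measure.

\emph{Step 1: deviations over intervals.} Let $M$ be any of the five random measures $H_n,W_0,W_1,R_0,R_1$. Then $\EE M\le\Lambda H$. We claim that on an event $\mathcal E$ of probability at least $1-C/n$,
\begin{equation}\label{eq:dev}
|M(I)-\EE M(I)|\le C\big\{\sqrt{H(I)\ell/n}+\ell/n\big\}
\end{equation}
for all five measures and all intervals $I$. Here $\EE M$ is the mean measure, so the claim also covers data-dependent intervals.

Divide $\RR$ into $n$ cells of $H$-mass $1/n$. For a fixed union $I$ of consecutive cells, $M(I)$ is either nonrandom or an average of at least $n/(2\Lambda)$ independent variables in $[0,\Lambda]$ with second moment at most $\Lambda^2H(I)$. By Bernstein's inequality, \eqref{eq:dev} fails with probability at most $2n^{-3}$ if $C$ is large. There are at most $n^2$ such unions. Every interval lies between two of them (the inner one possibly empty) whose difference has $H$-mass at most $2/n$. Monotonicity of $M$ and $\EE M\le\Lambda H$ extend \eqref{eq:dev} to all intervals.

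On $\mathcal E$, taking $M=H_n$ gives $H(I)\le2H_n(I)+C\ell/n$. Hence
\[
h_j:=\max_{I\in\mathcal I_j}H(I)\le C(2^{-j}+\ell/n).
\]
Taking $M=R_d$ and $I=\RR$ gives $R_d(\RR)\ge1/(2\Lambda)$.

\emph{Step 2: the size of $\boldsymbol x$ and $\boldsymbol y$.} The mean measure of $\Delta_d$ is $P\{(w-\hat w)\hat G_d(\cdot\mid Z)\}$. By the Cauchy--Schwarz inequality,
\[
\big[P\{(w-\hat w)\hat G_d(I\mid Z)\}\big]^2\le H(I)\,P\{(w-\hat w)^2\hat G_d(I\mid Z)\}.
\]
The sum of the right side over $\mathcal I_j$ is at most $h_j\delta^2$. With \eqref{eq:dev}, this gives on $\mathcal E$
\[
\sum_{I\in\mathcal I_j}\Delta_d(I)^2\le C\big(h_j\delta^2+\ell/n+2^j\ell^2/n^2\big).
\]
Sum over $J<j\le L$, using $\delta\le\Lambda$ and $2^L\le2n$, to obtain
\[
|\boldsymbol x|^2+|\boldsymbol y|^2\le C(\delta^2/K+\ell^2/n).
\]

\emph{Step 3: the two errors.} On $\mathcal E$, each $I\in\mathcal I_L$ has $(R_0+W_0)(I)\le C\ell/n$. Since $(R_1+W_1)(\RR)\le1+\Lambda$,
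\[
|\mathrm{Rem}|\le\sum_{I\in\mathcal I_L}(R_1+W_1)(I)\,(R_0+W_0)(I)\le C\ell/n .
\]
Given the data, $(\boldsymbol s_r^\top\boldsymbol x)(\boldsymbol s_r^\top\boldsymbol y)$ has mean $\boldsymbol x^\top\boldsymbol y$ and variance
\[
\sum_{I\ne I'}(x_I^2y_{I'}^2+x_Iy_Ix_{I'}y_{I'})\le2|\boldsymbol x|^2|\boldsymbol y|^2 .
\]
By \eqref{eq:split} and \eqref{eq:tree}, on $\mathcal E$ the numerator defining $\widehat T$ differs from $\langle R_1,R_0\rangle$ by at most
\[
CK^{-1/2}(\delta^2/K+\ell^2/n)+C\ell/n
\]
in conditional mean absolute value. The denominator is at least $(2\Lambda)^{-2}$, and projection onto $[0,1]$ cannot increase the error. The complement of $\mathcal E$ contributes at most $C/n$.
\end{proof}

The requested functions are bounded by $C\ell$. If they are rounded to multiples of $n^{-3}$, the $2K$ interval masses change by at most $2n^{-2}$ in total, and each product in the random-sign term changes by at most $C\ell n^{-3}$. On $\mathcal E$, the change in $\widehat T$ is thus at most $Cn^{-2}$. This justifies the remark after Proposition~\ref{prop:other}.

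\subsection{Proof of Double Robustness and Asymptotic Normality}\label{app:clt}

We begin with two lemmas. For a pair of measures $M$, write $M\phi=\sum_d\int\phi(d,y)M_d(dy)$. The definition of $\phi_\mu$ gives $\mu\phi_\mu=0$, and hence $P\chi_P^{v,\Gamma}=Q\chi_Q^\Gamma=0$.

\begin{lemma}\label{lem:lin}
Let $\bar M$ be the average of $N$ independent, identically distributed pairs of nonnegative measures of total mass at most $\Lambda$. Suppose that their mean $\mu$ has $\mu_d(\RR)\ge1/\Lambda$ for both $d$. Then
\[
\EE|T(\bar M)-T(\mu)-\bar M\phi_\mu|\le C/N .
\]
\end{lemma}

\begin{proof}
Define the bilinear form
\[
[\alpha,\beta]=\frac{\langle\alpha,\beta\rangle-T(\mu)\alpha(\RR)\beta(\RR)}{\mu_1(\RR)\mu_0(\RR)} .
\]
Put $q=\bar M_1(\RR)\bar M_0(\RR)/\{\mu_1(\RR)\mu_0(\RR)\}$, $t=T(\bar M)-T(\mu)$ and $r=[\bar M_1-\mu_1,\bar M_0-\mu_0]$. Since $[\mu_1,\mu_0]=0$,
\[
qt=[\bar M_1,\bar M_0]=\bar M\phi_\mu+r,
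\]
also when $q=0$. The variable $r$ is an average of $N^2$ bounded terms indexed by $(i,j)$. Those with $i\ne j$ have mean zero and are uncorrelated unless they share both indices. Thus $\EE r^2\le C/N^2$. Also $\EE(\bar M\phi_\mu)^2+\EE(1-q)^2\le C/N$. Now $t-\bar M\phi_\mu=r+(1-q)t$. As $|t|\le1$, this identity first gives $\EE t^2\le C/N$, and then gives the claim by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $(\hat w,\hat G)$ be nonrandom. Under Assumptions~\ref{as1} and~\ref{as2}, $|b(\hat w,\hat G)|\le C\delta\eps$ and
\[
\|\chi_P^{\hat w,\hat G}-\chi_P^{w,G}\|+\|\chi_Q^{\hat G}-\chi_Q^G\|\le C(\delta+\eps).
\]
\end{lemma}

\begin{proof}
For $s,t\in[0,1]$, let $v_s=w+s(\hat w-w)$, $\kappa_t=\kappa_G+t(\kappa_{\hat G}-\kappa_G)$ and $p_t=p_G+t(p_{\hat G}-p_G)$. Set
\[
F(s,t)=\frac{\iint v_s(z)v_s(z')\kappa_t(z,z')\,dP(z)dP(z')}{P(v_sp_t)\,P\{v_s(1-p_t)\}} .
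\]
Each factor in the denominator is a convex combination of its four corner values, so it is at least $1/\Lambda$. Each of the three integrals is bounded. By the Cauchy--Schwarz inequality, their derivatives $\partial_s$, $\partial_t$ and $\partial_s\partial_t$ are bounded by $C\delta$, $C\eps$ and $C\delta\eps$. The same bounds follow for $F$. The first claim holds because
\[
b(\hat w,\hat G)=F(1,0)-F(1,1)+F(0,1)-F(0,0)=-\int_0^1\!\!\int_0^1\partial_s\partial_tF\,ds\,dt .
\]
For the second claim, $|\mu_d^{\hat w,G}(I)-\mu_d^{w,G}(I)|\le\delta$ for every interval $I$, so $\sup|\phi^{\hat w,G}-\phi^{w,G}|\le C\delta$. Moreover, with $\mu=\mu^{v,\Gamma}$,
\begin{align*}
\mu_1(\RR)\mu_0(\RR)\,\Gamma\phi^{v,\Gamma}(z)
&=\int\{\kappa_\Gamma(z,z')+\kappa_\Gamma(z',z)\}v(z')\,dP(z')\\
&\quad-T(\mu)\big[p_\Gamma(z)\mu_0(\RR)+\{1-p_\Gamma(z)\}\mu_1(\RR)\big].
\end{align*}
The integral, $T(\mu)$, $p_\Gamma$ and the two masses are bounded. Each changes by at most $C(\delta+\eps)$ in $L^2(P)$ when $(w,G)$ is replaced by $(\hat w,\hat G)$ or by $(w,\hat G)$. The masses are bounded below, and the claim follows.
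\end{proof}

Apply Lemma~\ref{lem:lin} to $A$, $W$ and $R$; when $m=\infty$, $R$ equals its mean. For nonrandom nuisances, on the full samples or on half-samples, we obtain
\begin{equation}\label{eq:exp}
\EE\big|\acw-\tau_0-b(\hat w,\hat G)-P_n\chi_P^{\hat w,\hat G}-Q_m\chi_Q^{\hat G}\big|\le C/n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Let $\acw(\theta)$ be \eqref{eq:acw} with nuisances $(w_\theta,G_\theta)$, computed on the full samples or on half-samples. It is a rational function of three numerators and six masses. Each of these, say $V(\theta)$, is an average or a V-statistic of degree two. Its kernel is continuously differentiable in $\theta$, with gradient bounded by $C\{e(z)+e(z')\}$. By dominated convergence,
\[
\lim_{r\downarrow0}\limsup_{n\to\infty}\EE\sup_{|\theta-\theta^*|\le r}|\nabla V(\theta)-\nabla V(\theta^*)|=0 .
\]
By the law of large numbers, $V(\theta^*)$ and $\nabla V(\theta^*)$ converge to their population values. The population version of $\acw(\theta)$ is $\tau_0+b(w_\theta,G_\theta)$, and its denominators are bounded below. The mean value theorem therefore gives
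\begin{equation}\label{eq:taylor}
\acw(\hat\theta)=\acw(\theta^*)+\dot b^\top(\hat\theta-\theta^*)+o_P(n^{-1/2})
\end{equation}
whenever $\hat\theta-\theta^*=O_P(n^{-1/2})$, whichever data produced $\hat\theta$.

One of the two errors \eqref{eq:errors} vanishes at $\theta^*$, so $b(w^*,G^*)=0$ by Lemma~\ref{lem:bias}. Combining \eqref{eq:exp}, \eqref{eq:taylor} and Assumption~\ref{as3} gives the expansion in \eqref{eq:clt} for $\acw$. The central limit theorem for the two independent samples gives the normal limit.

For (a), the bound in Proposition~\ref{prop:series} is $\exp\{-K\log K+O(K)\}$, which is at most $n^{-1/2-\gamma/2}$ for large $n$.

For (b), apply Proposition~\ref{prop:sketch} conditionally on the training halves. In each fold, the sketched and patient-level estimates differ by $O_P\{\delta^2K^{-3/2}+(\log n)^2/n\}$. This is $o_P(n^{-1/2})$ if $K/n^{1/3}\to\infty$. It is also $o_P(n^{-1/2})$ if $w^*=w$, because then $\delta\le\|e\|\,|\hat\theta-\theta^*|=O_P(n^{-1/2})$. By \eqref{eq:exp} and \eqref{eq:taylor}, each fold contributes the $\chi$ terms averaged over its evaluation halves and the $\zeta$ terms averaged over its training halves. Averaging the two folds gives the full-sample averages in \eqref{eq:clt}.

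If both models are correct, Lemma~\ref{lem:bias} gives $b(w_\theta,G_\theta)=O(|\theta-\theta^*|^2)$, so $\dot b=0$.

\emph{Part (ii).} Condition on the training halves. Proposition~\ref{prop:sketch}, \eqref{eq:exp} and Lemma~\ref{lem:bias} show that each fold estimate equals
\[
\tau_0+P_n\chi_P^{w,G}+Q_m\chi_Q^G
+O_P\Big\{\delta\eps+\delta^2K^{-3/2}+\frac{\delta+\eps}{\sqrt n}+\frac{(\log n)^2}{n}\Big\},
\]
with averages over the evaluation halves. Here we applied Chebyshev's inequality to the mean-zero differences of the $\chi$ functions, and used $w\le\Lambda$. The remainder is $o_P(n^{-1/2})$, and averaging the folds proves \eqref{eq:clt}.

For efficiency, take paths $dP_t=(1+ts)\,dP$ and $dQ_t=(1+ts')\,dQ$ with bounded mean-zero scores $s(O)$ and $s'(Z)$. The density ratio remains bounded for small $t$. The outcome law has score $s-\EE(s\mid Z)$. With $\phi=\phi^{w,G}$, the derivative of $\tau_0$ at $t=0$ is therefore
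\[
P\big[w\,\phi\,\{s-\EE(s\mid Z)\}\big]+Q(s'\,G\phi)=P(s\chi_P^{w,G})+Q(s'\chi_Q^G).
\]
These scores are dense among all mean-zero square-integrable pairs, so the gradient $(\chi_P^{w,G},\chi_Q^G)$ is the efficient influence function.
\end{proof}

\subsection{Proof of the Lower Bound for the Normal Model}\label{app:normal}

We use two standard observations here and in Section~\ref{app:minimax}. First, when $P$ is fixed, the validation cohort carries no information about $Q$. Under a prior on $Q$, we may thus condition on the cohort and on the randomization, and treat the procedure as deterministic. Second, suppose that a standard Gaussian vector is observed through adaptively chosen linear measurements. Given the answers, its projection on the span of the measurements is known, and its projection on the orthogonal complement is standard Gaussian. This follows by induction, since each measurement is fixed given the earlier answers.

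\begin{proof}[Proof of Theorem~\ref{thm:normal}]
\emph{Step 1: directions in which the AUC is curved.} For $N\ge1$ and $\zeta\in\RR^{N+3}$, put $q_\zeta(t)=\sum_{j=0}^{N+2}\zeta_jt^j$ and $h_\zeta(t)=e^{t^2/2}q_\zeta(t)$. Choose an $N$-dimensional subspace $\mathcal S_N\subset\RR^{N+3}$ on which
\[
h_\zeta(0)=h_\zeta(1)=\int_0^1h_\zeta=0 .
\]
On $[0,1]$ we have $|h_\zeta|+|h_\zeta'|\le CN^{3/2}|\zeta|$. For $\xi,\eta\in\mathcal S_N$, integration by parts and the series for $e^{st}$ give
\begin{align*}
S(\xi,\eta)&:=\int_0^1\!\!\int_0^1\Phi(s-t)h_\xi(s)h_\eta'(t)\,ds\,dt
=\int_0^1\!\!\int_0^1\Phi'(s-t)h_\xi(s)h_\eta(t)\,ds\,dt\\
&=\frac1{\sqrt{2\pi}}\sum_{j\ge0}\frac1{j!}\int_0^1t^jq_\xi(t)\,dt\int_0^1t^jq_\eta(t)\,dt .
\end{align*}
The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has coefficients $\pm\sqrt{2j+1}\binom ji\binom{j+i}i$, which are at most $\sqrt{2j+1}\,8^j$ in absolute value. Expanding $q_\zeta$ in this basis gives $|\zeta|^2\le e^{CN}\int q_\zeta^2$. By the Cauchy--Schwarz inequality,
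\[
\int q_\zeta^2=\sum_{j\le N+2}\zeta_j\int t^jq_\zeta\le|\zeta|\Big\{\sum_{j\le N+2}\Big(\int t^jq_\zeta\Big)^2\Big\}^{1/2}.
\]
Together these inequalities yield
\begin{equation}\label{eq:curv}
S(\zeta,\zeta)\ge\frac{e^{-CN}}{(N+2)!}\,|\zeta|^2\qquad(\zeta\in\mathcal S_N).
\end{equation}

\emph{Step 2: one prior for all $k$.} Let $\xi_N,\eta_N$, $N\ge1$, be independent standard Gaussian vectors on $\mathcal S_N$. With $\omega_N=c\delta N^{-4}$, set
\[
w_1=1+\sum_N\omega_Nh_{\xi_N},\qquad w_2=1+\sum_N\omega_Nh'_{\eta_N},\qquad w(x)=w_1(x_1)+w_2(x_2)-1 .
\]
For small universal $c$, the expected sum of the supremum norms of all series terms is at most $C\sum_N\omega_NN^2\le\delta/10$. The series therefore converge uniformly almost surely, $\int w=1$, and $w$ defines a member of $\mathcal Q_\delta$ with probability at least $9/10$. For such $w$, the marginal densities of $X_1$ and $X_2$ are $w_1$ and $w_2$. Since $2\sigma^2=1$,
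\begin{equation}\label{eq:taunormal}
\tau_0=\int_0^1\!\!\int_0^1\Phi(s-t)w_1(s)w_2(t)\,ds\,dt .
\end{equation}
For the remaining $w$, define $\tau_0$ by \eqref{eq:taunormal} and the answers by $P(wf_t)$, extending the procedure arbitrarily if necessary.

\emph{Step 3: an unobserved direction.} Fix a $k$-summary procedure. Put $N=k+1$ and condition on all blocks other than $(\xi_N,\eta_N)$. Each answer is an affine function of this block, and $\tau_0$ is an affine function of it plus $\omega_N^2S(\xi_N,\eta_N)$. After $k$ answers, the unobserved subspace of $\mathcal S_N\times\mathcal S_N$ has dimension at least $N+1$. It therefore meets the $N$-dimensional diagonal in a unit vector $(\zeta,\zeta)$.

Condition further on the answers and on the component orthogonal to this vector. Then $\hat\tau$ is fixed, and $\tau_0$ is a quadratic polynomial in one standard normal variable. By \eqref{eq:curv}, its leading coefficient satisfies
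\[
\omega_N^2S(\zeta,\zeta)\ge\alpha_k:=\delta^2\exp(-k\log k-Ck).
\]
A quadratic with leading coefficient at least $\alpha_k$ lies within $s$ of a given value on a set of length at most $2\sqrt{2s/\alpha_k}$. Averaging over the prior, we conclude that
\begin{equation}\label{eq:small}
\EE_{\rm prior}\Pr(|\hat\tau-\tau_0|\le s)\le2\sqrt{s/(\pi\alpha_k)} .
\end{equation}

For (i), take $s=\alpha_k/10$, so that the right side is below $0.4$. With joint probability at least $1/2$, the target belongs to $\mathcal Q_\delta$ and the error exceeds $s$. Enlarging $C$ absorbs the factor $10$.

For (ii), we have $\alpha_{k_n}\ge n^{-1/2+\gamma-o(1)}$. With $s=n^{-1/2+\gamma/2}$, the right side of \eqref{eq:small} tends to zero. The prior does not depend on $n$. By Fatou's lemma, $\liminf_n\Pr(|\hat\tau_n-\tau_0|\le n^{-1/2+\gamma/2})=0$ for almost every $w$, and hence for some member of $\mathcal Q_\delta$.
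\end{proof}

\subsection{Proof of the Minimax Rate}\label{app:minimax}

For the term $\delta^2k^{-3/2}$, scaling a Gaussian prior to keep the weights bounded would lose a logarithm. The following lemma treats a bounded prior directly.

\begin{lemma}\label{lem:cube}
Let $N=4k$, and let $\xi,\eta$ be independent and uniform on $[-1,1]^N$. For $t=1,\dots,k$, a deterministic rule chooses $a_t,b_t\in\RR^N$ from the earlier answers and observes $a_t^\top\xi$ and $b_t^\top\eta$. Let $\mathcal A$ denote all answers. For a universal $c>0$ and every measurable $f$,
\[
\Pr\{|f(\mathcal A)-\xi^\top\eta|>c\sqrt k\}\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $V$ and $V'$ be the orthogonal complements of $\{a_t\}$ and $\{b_t\}$. Both have dimension at least $3k$. Write $\Pi_F$ for the orthogonal projection on a subspace $F$.

If $(\xi,\eta)$ were standard Gaussian, then given $\mathcal A$ the vectors $\Pi_V\xi$ and $\Pi_{V'}\eta$ would be independent and standard Gaussian. The uniform prior has a density with respect to the Gaussian prior, bounded by $(\pi e/2)^N\le625^k$. By Bayes's formula, under the uniform prior $\xi$ and $\eta$ are independent given $\mathcal A$, and they are uniform on sections of the cube parallel to $V$ and $V'$.

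Let $F\subset V$ be a $k$-dimensional subspace and $z$ a point, both determined by $\mathcal A$. A ball of radius $\sqrt{sk}$ in $F$ has volume at most $(2\pi es)^{k/2}$. Under the Gaussian prior, the event $|\Pi_F(\xi-z)|^2\le sk$ thus has probability at most $(es)^{k/2}$. Fix $s$ by $625\sqrt{es}=1/10$. Under the uniform prior,
\begin{equation}\label{eq:ball}
\Pr\{|\Pi_F(\xi-z)|^2\le sk\}\le10^{-k}\le\tfrac1{10}.
\end{equation}
The same holds for $\eta$ with $F\subset V'$.

Now let $z$ and $\Sigma$ be the mean and covariance of $\xi$ given $\mathcal A$. Let $E\subset V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $s/2$. If $\dim E<2k$, choose a $k$-dimensional $F\subset V\cap E^\perp$. Then $\EE\{|\Pi_F(\xi-z)|^2\mid\mathcal A\}\le sk/2$. By Markov's inequality, the event in \eqref{eq:ball} has conditional probability at least $1/2$. Hence $\Pr(\dim E<2k)\le2/10$.

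If $\dim E\ge2k$, then $E\cap V'$ contains a $k$-dimensional subspace. Applying \eqref{eq:ball} to $\eta$, with center zero, gives $\Pr(\dim E\ge2k,\ |\Pi_E\eta|^2\le sk)\le1/10$. With probability at least $7/10$, therefore,
\[
\eta^\top\Sigma\eta\ge(s/2)|\Pi_E\eta|^2\ge s^2k/2 .
\]
Given $(\mathcal A,\eta)$, the variable $\xi^\top\eta$ has variance $\eta^\top\Sigma\eta$. It is a linear image of the uniform law on a convex set, so it is log-concave. A log-concave density on $\RR$ is at most the reciprocal of its standard deviation \citep[Lemma~5.5(a)]{LV}. Consequently
\[
\Pr\{|f(\mathcal A)-\xi^\top\eta|\le c\sqrt k\}\le\frac3{10}+\frac{2\sqrt2\,c}{s},
\]
which equals $1/2$ for $c=s/(10\sqrt2)$.
\end{proof}

We next embed this inner product in the AUC. Let $\mathsf L_j$ be the Legendre polynomial of degree $j$ on $[0,1)$, normalized to have supremum norm one and positive leading coefficient, and extended by zero. Both $\mathsf L_2$ and $\mathsf L_3$ are orthogonal to affine functions. From $\int_0^t\mathsf L_2=\{\mathsf L_3(t)-\mathsf L_1(t)\}/10$ and $\int\mathsf L_3^2=1/7$, we get $\langle\mathsf L_3,\mathsf L_2\rangle=1/70$, where densities are identified with measures. For $\xi,\eta\in[-1,1]^N$, define
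\begin{gather}
g_{1,\xi}(t)=\sum_{i=1}^N\xi_i\mathsf L_3(Nt-i+1),\qquad
g_{2,\eta}(t)=\sum_{i=1}^N\eta_i\mathsf L_2(Nt-i+1),\notag\\
w_{\xi,\eta}(x)=1+\frac\delta2\{g_{1,\xi}(x_1)+g_{2,\eta}(x_2)\}.\label{eq:family}
\end{gather}
These targets belong to $\mathcal Q_\delta$. By orthogonality within each of the $N$ cells,
\[
\Big\langle1+\frac\delta2g_{1,\xi},\ 1+\frac\delta2g_{2,\eta}\Big\rangle=\frac12+\frac{\delta^2\,\xi^\top\eta}{280N^2}.
\]
This is the AUC at $\sigma=0$. The noiseless difference between a case and a control has density at most $3/2$. The added noise has mean absolute value $2\sigma/\sqrt\pi$. Thus, under $P_\sigma$,
\begin{equation}\label{eq:inner}
\Big|\tau_0-\frac12-\frac{\delta^2\,\xi^\top\eta}{280N^2}\Big|\le2\sigma .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Use the pilots on the full validation cohort. Let $K$ be the largest power of two with $4K+1\le k$ and $K\le n$. Then $K^{-3/2}\le C(k^{-3/2}+n^{-3/2})$. The functions $\chi_P^{\hat w,\hat G}$ and $\chi_Q^{\hat G}$ are bounded and have mean zero. Proposition~\ref{prop:sketch}, Lemma~\ref{lem:bias} and \eqref{eq:exp} give the bound. For the lower bound, it suffices to obtain each of the three terms separately.

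\emph{The term $\delta^2k^{-3/2}$.} Take $P=P_\sigma$, the pilots $(1,G)$ and $N=4k$. Put the uniform prior on $(\xi,\eta)$ in \eqref{eq:family}. All these laws lie in $\mathcal M(\delta,0)$. Each answer is a known constant plus $a_t^\top\xi+b_t^\top\eta$, so it can be computed from the observations in Lemma~\ref{lem:cube}. That lemma and \eqref{eq:inner} show that the error exceeds $c\delta^2\sqrt k/(280N^2)-2\sigma$ with probability at least $1/2$. Taking $\sigma$ to be a small multiple of $\delta^2k^{-3/2}$ proves \eqref{eq:k32} and this term of the lower bound.

\emph{The term $\delta\eps$.} We use a random-sign mixture of the kind found in \citet{Robins} and \citet{JS}. In both populations, let $D$ be Bernoulli$(1/2)$ and independent of $X$. Let $X$ be uniform under $Q$. Controls have $Y$ uniform on $(1,2)$. Cases have $Y$ uniform on $(2,3)$ with probability $q(X)$, and uniform on $(0,1)$ otherwise. Then $\tau_0=Qq$. The pilots are $\hat w=1$ and the outcome law with $q=1/2$, so the outcome error is at most $\sup|q-1/2|$. Since $Q$ is fixed, the summaries carry no information.

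Divide the square into $n^2$ blocks of equal area, and halve each block. On block $j$, let $h$ equal $s_j$ on one half and $-s_j$ on the other, for independent fair signs $s_j$. Put $a=\delta/2$, and let $X$ have density $1+ah$ under $P$. Then $w=1/(1+ah)\le2$ and $|w-1|\le\delta$. Compare
\[
q_0=\frac12\qquad\text{with}\qquad q_1=\frac12+\frac{\eps h}{4(1+ah)} .
\]
Both families lie in $\mathcal M(\delta,\eps)$. For all signs, their AUCs are $1/2$ and $1/2-\eps a/\{4(1-a^2)\}$, which differ by at least $\delta\eps/8$.

Every block has $P$-probability $n^{-2}$. Within block $j$, the density of one observation is affine in $s_j$, and its average over $s_j$ is the same in both families. The two mixtures therefore agree on the event that no block contains two observations, which has probability at least $1/2$. Their total variation distance is at most $1/2$, and Le Cam's two-point inequality gives risk at least $\delta\eps/32$.

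\emph{The term $n^{-1/2}$.} In the same model, take $w=1$ and the constants $q=1/2\pm n^{-1/2}/4$. These are allowed because $\eps\ge n^{-1/2}$. The Kullback--Leibler divergence between the two laws of the cohort is at most $1/2$, so their total variation distance is at most $1/2$. The AUCs differ by $n^{-1/2}/2$, and the risk is at least $n^{-1/2}/8$.
\end{proof}

\subsection{Proof of the Bounds for Other Forms of Access}\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
(i) Give $(X,D)$ its law under $P_\sigma$. By Lyapunov's convexity theorem, there is a function $h(X)\in\{-1,1\}$ orthogonal to $1$ and to each $\EE(f_t\mid X)$. Let $Y\mid X,D\sim N(Dh(X),1/2)$. The targets $w=1\pm\delta h$ give identical answers, and their AUCs are $1/2\pm\delta\{\Phi(1)-1/2\}$. Finally, $\Phi(1)-1/2>1/3$.

(ii) Use \eqref{eq:family} with $N=4k$. The vectors $a_t,b_t$ that represent the answers are now fixed. The polytope
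\[
\{\xi\in[-1,1]^N:\ a_t^\top\xi=b_t^\top\xi=0\ \text{for all }t\}
\]
has a vertex $\xi$, and at least $N-2k=N/2$ of its coordinates are $\pm1$. The targets indexed by $(\xi,\xi)$ and $(\xi,-\xi)$ give identical answers. By \eqref{eq:inner}, their AUCs differ by at least $\delta^2/(280N)-4\sigma$. Take $\sigma$ to be a small multiple of $\delta^2/k$.

(iii) We use the following theorem of \citet{CR}. Two parties hold $\xi\in\{-1,1\}^N$ and $\eta\in\{-1,1\}^N$, respectively, and share randomness. For large $N$, they must exchange at least $cN$ bits to find the sign of $\xi^\top\eta$ with probability at least $2/3$ on every input with $|\xi^\top\eta|\ge2\sqrt N$.

The density \eqref{eq:family} is an equal mixture of $1+\delta g_{1,\xi}(x_1)$ and $1+\delta g_{2,\eta}(x_2)$. The parties use their shared randomness to generate the validation cohort and the procedure's randomization, and to assign each of the $m$ target records to one mixture component. Each party draws the records from its own component. They answer each request by exchanging their two integer partial sums. This simulates the procedure with at most $Ck\log(mU)$ bits. They then report the sign of $\hat\tau-1/2$.

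Take $N=\lceil C'k\log(mU)\rceil$ with $C'$ large. The report must be wrong with probability at least $1/3$ on some input with $|\xi^\top\eta|\ge2\sqrt N$. Let $\sigma\le\delta^2N^{-3/2}/560$. By \eqref{eq:inner}, $\tau_0-1/2$ then has the sign of $\xi^\top\eta$ and magnitude at least $\delta^2N^{-3/2}/280$. A wrong report entails an error at least this large, which proves the claim.
\end{proof}

\end{document}
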